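\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\val}{Val}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\mefa}{{\normalfont\scshape Maximum Envy-Free Assignment}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\allowdisplaybreaks

\title{\bf On the Approximability of Fair House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of assigning one house to each of $n$ agents so as to maximize the number of envy-free agents.
Assuming the randomized Exponential Time Hypothesis, we show that no polynomial-time algorithm approximates this number to within a factor of $n/(\log n)^{1+\varepsilon}$ for any constant $\varepsilon>0$, even for strict preferences.
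The exponent of the logarithm is optimal, since a simple algorithm achieves the ratio $O(n/\log n)$.
Under the same hypothesis, we prove that the problem is hard to approximate to within $n^{1-o(1)}$ for binary utilities.
Assuming only that NP has no randomized subexponential-time algorithms, we rule out the ratio $n/(\log n)^{C}$ for general utilities and some constant $C$.
\end{abstract}

\section{Introduction}

In \emph{house allocation} \citep{HZ79}, each of $n$ agents must be given one of $m\ge n$ houses, and a house can accommodate at most one agent.
An agent is \emph{envy-free} if she likes her own house at least as much as every other assigned house.
Since unassigned houses cause no envy, the choice of which houses to leave empty is central to the problem.

\citet{GSV19} showed that one can decide in polynomial time whether all agents can be made envy-free.
\citet*{KMS21} then studied how well the maximum number of envy-free agents can be approximated.
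Through a reduction from {\scshape Maximum Balanced Biclique}, they ruled out the ratio $n^{1-\gamma}$ for every constant $\gamma>0$ under the Small Set Expansion Hypothesis, and the ratio $n^{\gamma}$ for some constant $\gamma>0$ under the assumption that NP has no randomized subexponential-time algorithms.
For binary utilities, they established NP-hardness of the exact problem and asked for the best approximation ratio.
Later work has examined parameterized complexity, restricted preferences, and other measures of envy \citep{MMS24,HRS25}.
We are not aware of a stronger inapproximability bound in the literature.

In this paper, we determine the best ratio up to a factor of $(\log n)^{o(1)}$, assuming the randomized Exponential Time Hypothesis (ETH).
A simple algorithm achieves the ratio $O(n/\log n)$, and we show that the ratio $n/(\log n)^{1+\varepsilon}$ is unattainable for every constant $\varepsilon>0$.
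In fact, even if $99\%$ of the agents can be made envy-free, it is hard to find an assignment with $(\log n)^{1+\varepsilon}$ envy-free agents.
Under this hypothesis, the problem is therefore harder to approximate than {\scshape Maximum Clique} on $n$ vertices and {\scshape Maximum Balanced Biclique} on $n+n$ vertices, both of which admit the ratio $n/(\log n)^{3-o(1)}$ \citep{Feige04,Man26a}.
In particular, our bound cannot be obtained by applying the reduction of Kamiyama et al.\ to such biclique instances.

We prove two further results.
First, under randomized ETH, the ratio $n/2^{(\log n)^{1/2+\varepsilon}}$ is unattainable for binary utilities; this answers the question of Kamiyama et al.\ up to a factor of $n^{o(1)}$.
Second, randomized ETH is not known to be comparable with the Small Set Expansion Hypothesis, so we also give a bound under an assumption that Kamiyama et al.\ use.
If NP has no randomized subexponential-time algorithms, we raise their factor $n^{\gamma}$ for general utilities to $n/(\log n)^C$ for some constant $C$.

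\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the logarithm to base $2$.
An instance consists of agents $A=\{a_1,\dots,a_n\}$, a set $H$ of $m\ge n$ houses, and utilities $u_a(h)\ge 0$ for $a\in A$ and $h\in H$.
Preferences are \emph{strict} if no agent has the same utility for two houses, and utilities are \emph{binary} if they all belong to $\{0,1\}$.
Given an \emph{assignment}, that is, an injection $\phi\colon A\to H$, agent $a$ is \emph{envy-free} if $u_a(\phi(a))\ge u_a(\phi(a'))$ for every $a'\in A$.
Let $\val(\phi)$ count these agents, and let $\opt=\max_\phi\val(\phi)$.
In \mefa, an $f(n)$-approximation algorithm must return an assignment $\phi$ with $\val(\phi)\ge\opt/f(n)$.
Our lower bounds also apply to randomized algorithms that succeed with probability at least $2/3$.

The \emph{size} of a 3-CNF formula is its number of variables plus its number of clauses.
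\emph{Randomized ETH} asserts that, for some constant $\delta_0>0$, no bounded-error randomized algorithm decides 3SAT on $v$ variables in time $O(2^{\delta_0v})$.
By the sparsification lemma \citep{IPZ01}, it excludes time $2^{o(v)}$ for formulas of size $v$.
We use the following quasi-linear PCP theorem.

\begin{theorem}[\citealp{Dinur07}]\label{thm:pcp}
There are constants $c,\delta>0$ and a polynomial-time algorithm that maps a 3-CNF formula $F$ of sufficiently large size $v$ to a 3-CNF formula $\psi$ of size at most $N:=\lceil v(\log v)^c\rceil$ with the following properties.
If $F$ is satisfiable, then so is $\psi$.
Otherwise, every truth assignment violates at least a $\delta$ fraction of the clauses of $\psi$.
\end{theorem}

A \emph{set system} consists of a finite set $E$ of elements and an indexed family $S_1,\dots,S_J$ of subsets of $E$.
Sets with different indices are counted separately even if they are equal.
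Throughout, we assume that $v$ is sufficiently large, and we ignore the exponentially small error that arises when rational probabilities are simulated with fair coins.

\section{Envy-Freeness}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume randomized ETH, and let $\varepsilon\in(0,1)$ be a constant.
No polynomial-time algorithm can distinguish instances with $\opt\ge(1-\varepsilon)n$ from instances with $\opt\le(\log n)^{1+\varepsilon}$, even when preferences are strict and $m\le n+n^{\varepsilon}$.
\end{theorem}

Applying the theorem with $\varepsilon/2$ in place of $\varepsilon$ gives the inapproximability bound.

\begin{corollary}\label{cor:main}
Under randomized ETH, \mefa{} has no polynomial-time $n/(\log n)^{1+\varepsilon}$-approximation algorithm for any constant $\varepsilon>0$.
\end{corollary}

The matching algorithm combines the result of \citet{GSV19} with the standard partitioning technique for hereditary problems \citep{Hal00}.

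\begin{proposition}\label{prop:alg}
\mefa{} has a deterministic polynomial-time $O(n/\log n)$-approximation algorithm.
\end{proposition}

\begin{proof}
Given $A'\subseteq A$, replace all utilities of the agents outside $A'$ by zero.
The modified instance has an assignment in which everyone is envy-free exactly when the original instance has one in which all agents of $A'$ are envy-free.
The algorithm of \citet{GSV19}, which allows ties, finds such an assignment in polynomial time if one exists.

For $n\ge2$, let $b=\lceil\log n\rceil$ and partition the agents into $\lceil n/b\rceil$ groups of size at most $b$.
Run the above test on every subset of every group, and return the best assignment found.
Some group contains at least $\opt/\lceil n/b\rceil$ of the agents who are envy-free in an optimal assignment, and these agents pass the test.
\end{proof}

We prove Theorem~\ref{thm:main} by way of {\scshape Minimum Coverage}, the problem of choosing $T$ sets of a set system so that their union is as small as possible.
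Kamiyama et al.\ used this problem for their exact hardness result.
We need a version in which the optimum is tiny compared to the logarithm of the instance size, while the gap is superpolynomial in the optimum.
Related parameterized hardness results were proved by \citet{Lin18} and, under a planted clique hypothesis, by \citet{MRS21}.
The following lemma, used with $d$ about $(\log\log N)^3$, provides the version that we need and is the core of the proof.

\begin{lemma}[Coverage gap]\label{lem:gap}
Let $\psi$, $N$, and $\delta$ be as in Theorem~\ref{thm:pcp}, let $\ell=\lceil\log N\rceil$, and let $d\le\log N$ be a positive integer.
There are positive integers $P$, $T$, and $B$ with
\[
\log P=O\bigl(d(\log\ell)^2\bigr)
\qquad\text{and}\qquad
B\le N\cdot2^{-d+O((\log\ell)^2)},
\]
and a list of at most $(N+1)^{4^d}$ set systems, such that the following properties hold:
\begin{enumerate}
\item If $\psi$ is satisfiable, then in some system on the list there are $T$ sets whose union has size at most $P$.
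\item If every truth assignment violates at least a $\delta$ fraction of the clauses of $\psi$, then in every system on the list, any $T$ sets have a union of size greater than $2^{\ell^2}$.
\item Each system has at most $2^B$ elements and between $T$ and $2^B$ sets. The integers and the list can be computed deterministically in time $(N+1)^{4^d}\cdot2^{O(B)}$.
\end{enumerate}
\end{lemma}

The second lemma converts such a gap into a gap for house allocation.
Its binary part will be used in Section~\ref{sec:binary}.

\begin{lemma}[Reduction]\label{lem:red}
Fix a rational $\eta\in(0,1)$.
Consider a set system $(E;S_1,\dots,S_J)$, positive integers $P$ and $T\le J$, and a sufficiently large integer $n\ge\max\{|E|,2J/\eta\}$.
Let $t=\lceil12P\ln n/\eta\rceil$.
In randomized time polynomial in $n$ and $\log P$, one can construct an instance with strict preferences and an instance with binary utilities, each with $n$ agents and $n+J-T$ houses, such that the following properties hold with probability at least $1-1/n$:
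\begin{enumerate}
\item If some $T$ sets have a union of size at most $P$, then $\opt\ge(1-\eta)n$ in both instances.
\item If any $T$ sets have a union of size at least $t$, then $\opt<3t$ in the strict instance and $\opt<J+t$ in the binary instance.
\end{enumerate}
\end{lemma}

We first derive the theorem from the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a polynomial-time distinguishing algorithm exists.
By repetition, we may assume that it errs with probability at most $1/n$.
Given a 3-CNF formula $F$ of size $v$, apply Theorem~\ref{thm:pcp} and then Lemma~\ref{lem:gap} with $d=\lceil(\log\ell)^3\rceil$.
Set
\[
n:=2^{\lceil v/\log v\rceil},
\]
so that $\log n=N\cdot2^{-O(\log\ell)}$.
Our choice of $d$ gives
\[
B=o(\log n),\qquad
P\le2^{O((\log\ell)^5)}=(\log n)^{o(1)},\qquad
(N+1)^{4^d}=n^{o(1)}.
\]
We may therefore apply Lemma~\ref{lem:red}, with a fixed rational $\eta\in(0,\varepsilon]$, to every system on the list.
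The resulting strict instances satisfy $m-n\le2^B\le n^\varepsilon$, and
\[
3t=O(P\log n)\le(\log n)^{1+\varepsilon}\le2^{\ell^2}.
\]
Run the distinguishing algorithm on each of them, and declare $F$ satisfiable if it reports a large optimum at least once.

There are $n^{o(1)}$ instances, so with probability $1-o(1)$ none of the reductions fails, and the algorithm is correct on every instance that satisfies its promise.
If $F$ is satisfiable, the first properties of the two lemmas give an instance with $\opt\ge(1-\varepsilon)n$.
Otherwise, the second properties give $\opt<3t\le(\log n)^{1+\varepsilon}$ in all instances.
We have thus decided $F$ in time $n^{O(1)}=2^{o(v)}$, contrary to randomized ETH.
\end{proof}

We now turn to the reduction, starting with an observation that will be used again in Section~\ref{sec:weak}.
Suppose that every house $h$ carries a set $S(h)\subseteq E$ and that every agent \emph{marks} some elements of $E$.
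An agent \emph{wants} $h$ if she marks an element of $S(h)$.
Call the marks \emph{$(t,L)$-dense} if, for any $t$ agents, fewer than $L$ elements are marked by none of them.
If each agent marks each element independently with probability $p$, a union bound gives
\begin{equation}\label{eq:dense}
\Pr[\text{the marks are not $(t,L)$-dense}]\le n^t\,|E|^L\,e^{-ptL}.
\end{equation}
Random marks play the role that random sampling plays in the gap amplification of \citet{BS92}.
The next lemma adapts the common-ranking argument of \citet{KMS21}; the configuration in its proof is known as a semi-ladder \citep[see][]{Man26b}.

\begin{lemma}\label{lem:ladder}
Suppose that the marks are $(t,L)$-dense.
Suppose also that every agent strictly prefers the houses that she wants to all other houses, and that among the houses that she wants, she strictly prefers those of higher index in a fixed numbering common to all agents.
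Then, in any assignment, fewer than $L+t$ envy-free agents want their own house.
\end{lemma}

\begin{proof}
Assume that $b_1,\dots,b_{L+t}$ are such agents in an assignment $\phi$, listed in decreasing order of the indices of their houses.
For $i\in[L]$, choose an element $e_i\in S(\phi(b_i))$ marked by $b_i$.
If $i'>i$, then $b_{i'}$ does not want $\phi(b_i)$, as she would otherwise envy $b_i$.
Hence $b_{i'}$ does not mark $e_i$.
It follows that $e_1,\dots,e_L$ are distinct and that none of them is marked by any of $b_{L+1},\dots,b_{L+t}$.
This contradicts density.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Create houses $h_1,\dots,h_J$ with $S(h_j)=S_j$, and houses $h^*_1,\dots,h^*_{n-T}$ that carry the empty set.
Thus $m=n+J-T$.
Each agent marks each element independently with probability $p:=\eta/(4P)$.
In the binary instance, an agent has utility $1$ exactly for the houses that she wants.
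In the strict instance, let
\[
u_{a_i}(h_j)=\begin{cases}m+1+j&\text{if $a_i$ wants $h_j$;}\\ j&\text{otherwise,}\end{cases}
\qquad
u_{a_i}(h^*_j)=\begin{cases}m+1&\text{if $j=i$;}\\ J+j&\text{otherwise.}\end{cases}
\]
We verify the two properties in turn.
\begin{enumerate}
\item Fix $T$ sets whose union $X$ has size at most $P$.
Assign $h^*_i$ to $a_i$ for $i\in[n-T]$, and give the houses of the $T$ sets to the remaining agents.
If $i\le n-T$ and $a_i$ marks no element of $X$, then she wants no assigned house, so she is envy-free in both instances.
The agents independently mark some element of $X$ with probability at most $pP=\eta/4$ each.
By Hoeffding's inequality, more than $\eta n/2$ of them do so with probability at most $e^{-\eta^2n/8}\le1/n$.
Outside this event, $\opt\ge n-T-\eta n/2\ge(1-\eta)n$.

\item Since $pt\ge3\ln n$ and $|E|\le n$, inequality~\eqref{eq:dense} shows that the marks are $(t,t)$-dense with probability at least $1-n^{-t}$.
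Assume that they are, and consider any assignment.
At least $T$ of the houses $h_1,\dots,h_J$ are assigned, so the union $Z$ of the sets carried by assigned houses has size at least $t$.

An envy-free agent who does not want her own house wants no assigned house, and hence marks no element of $Z$.
By density, there are fewer than $t$ such agents.
The envy-free agents who do want their own house number at most $J$ in the binary instance, and fewer than $2t$ in the strict instance by Lemma~\ref{lem:ladder}.\qedhere
\end{enumerate}
\end{proof}

It remains to prove Lemma~\ref{lem:gap}.
We split a truth assignment into blocks and encode it by a vector-valued multilinear extension.
An element records one value of the extension, and a set records its restriction to a low-degree manifold through the blocks of several clauses.
Such manifolds are standard in PCP constructions \citep{ALMSS98}, and vector-valued encodings have been used for parameterized inapproximability \citep[e.g.,][]{GLRSW24}.

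The difficulty is that a union of size $2^{\ell^2}$ may offer many values at every point of the extension.
To control these choices, we work over the integers and guess all inner products between the blocks, in a manner reminiscent of the guessing step of \citet{Wil05}.
All admissible values at a point then lie on one sphere, as in the construction of \citet{Beh46}.
This allows a few elements of a set to identify all of its other elements, much as advice singles out one codeword in list decoding \citep{STV01}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $M\le N$ be the number of clauses of $\psi$.
Add unused variables if necessary, and divide the variables into $2^d$ blocks of size $D:=\lceil N/2^d\rceil$, indexed by $\{0,1\}^d$.
A truth assignment is then a map $x\colon\{0,1\}^d\to\{0,1\}^D$.
Its multilinear extension is
\[
\widetilde x(w):=\sum_{z\in\{0,1\}^d}\chi_z(w)\,x(z),
\qquad\text{where}\quad
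\chi_z(w):=\prod_{i:z_i=1}w_i\prod_{i:z_i=0}(1-w_i).
\]
If $w$ is an integer vector with entries of absolute value at most $\rho$, then $\widetilde x(w)$ is an integer vector with entries of absolute value at most
\begin{equation}\label{eq:height}
\sum_z|\chi_z(w)|=\prod_{i=1}^d\bigl(|w_i|+|1-w_i|\bigr)\le(2\rho+1)^d.
\end{equation}

Define the parameters
\[
q:=\ell^5,\quad k:=\lceil\log(3q)\rceil,\quad s:=2kd,\quad R:=(2s+1)^k,\quad P:=(2R+1)^d,\quad T:=M^q,
\]
and the grids
\[
Y:=\{0,\dots,s-1\}^k,\qquad W:=\{-R,\dots,R\}^d,\qquad V:=\{-P,\dots,P\}^D.
\]
Note that $\{0,1\}^k\subseteq Y$, $\{0,1\}^d\subseteq W$, and $|W|=P$.

Let $\Omega$ be the set of all $T$ ordered $q$-tuples of clauses, with repetitions allowed.
The variables of a tuple $\omega\in\Omega$ lie in at most $3q\le2^k$ blocks.
Fix a map $\{0,1\}^k\to\{0,1\}^d$ whose image contains the indices of all these blocks, and let $\pi_\omega$ be its multilinear extension.
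The coordinates of $\pi_\omega$ have total degree at most $k$, and the calculation in~\eqref{eq:height}, now in $k$ variables, shows that $\pi_\omega(Y)\subseteq W$.

We construct one set system for every matrix $\Gamma\colon\{0,1\}^d\times\{0,1\}^d\to\{0,\dots,D\}$.
Put
\[
\kappa(w,w'):=\sum_{z,z'\in\{0,1\}^d}\chi_z(w)\chi_{z'}(w')\,\Gamma(z,z'),
\]
and let the set of elements be
\[
E:=\{(w,\sigma)\in W\times V\mid\|\sigma\|^2=\kappa(w,w)\},
\]
where the norm is Euclidean.
For $\omega\in\Omega$, call a function $f\colon Y\to V$ \emph{valid for $\omega$} if it satisfies the following conditions.
\begin{description}
\item[(C1)] Each coordinate of $f$ agrees on $Y$ with a real polynomial of total degree at most $kd$.
\item[(C2)] $\ip{f(y)}{f(y')}=\kappa(\pi_\omega(y),\pi_\omega(y'))$ for all $y,y'\in Y$.
\item[(C3)] For every $y\in\{0,1\}^k$, we have $f(y)\in\{0,1\}^D$. When these vectors are read as truth values for the respective blocks $\pi_\omega(y)$, every clause of $\omega$ has a literal that is made true by one of them.
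\end{description}
For every pair $(\omega,f)$ such that $f$ is valid for $\omega$, the system has the set
\[
S_{\omega,f}:=\{(\pi_\omega(y),f(y))\mid y\in Y\},
\]
which is a subset of $E$ by (C2).
Systems with fewer than $T$ sets are discarded.

\medskip\noindent\emph{Third property.}
There are at most $(D+1)^{4^d}\le(N+1)^{4^d}$ matrices $\Gamma$.
Since $d\le\ell$, both $k$ and $\log s$ are $O(\log\ell)$.
Hence $|Y|$ and $R$ are at most $2^{O((\log\ell)^2)}$, and $\log P=O(d(\log\ell)^2)$.
A system has at most $P(2P+1)^D$ elements and at most $N^q(2P+1)^{D|Y|}$ sets.
Both numbers are at most $2^B$ for
\[
B:=q\ell+(D|Y|+1)\lceil\log(2P+1)\rceil\le D\cdot2^{O((\log\ell)^2)},
\]
and $D\le2N/2^d$.
We can enumerate all pairs $(\omega,f)$ and test their validity in time $2^{O(B)}$; in particular, (C1) asks whether a linear system with $|Y|$ equations and at most $(kd+1)^k\le|Y|$ unknowns is solvable.

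\medskip\noindent\emph{First property.}
Let $x$ satisfy $\psi$, and take $\Gamma(z,z')=\ip{x(z)}{x(z')}$.
By bilinearity, $\kappa(w,w')=\ip{\widetilde x(w)}{\widetilde x(w')}$, and by~\eqref{eq:height}, $\widetilde x(W)\subseteq V$.
For each $\omega\in\Omega$, the function $f=\widetilde x\circ\pi_\omega$ has total degree at most $kd$ and satisfies (C2) and (C3), so it is valid for $\omega$.
The $T$ sets obtained in this way are all contained in $\{(w,\widetilde x(w))\mid w\in W\}$, which has $P$ elements.

\medskip\noindent\emph{Second property.}
Fix any $\Gamma$ and any $Z\subseteq E$ with $|Z|\le2^{\ell^2}$.
We must show that $Z$ contains fewer than $T$ sets of the system.

Let $r:=\ell^2+1$.
For a tuple $\alpha=((w_1,\sigma_1),\dots,(w_r,\sigma_r))\in Z^r$, say that $(w,\sigma)\in Z$ is \emph{compatible} with $\alpha$ if $\ip{\sigma}{\sigma_i}=\kappa(w,w_i)$ for all $i\in[r]$.
Define a partial function $G_\alpha\colon W\to V$ by letting $G_\alpha(w)=\sigma$ whenever $(w,\sigma)$ is the only element of $Z$ that has first component $w$ and is compatible with $\alpha$.
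Observe that $G_\alpha$ does not depend on any tuple of clauses.

\begin{claim}\label{claim:decode}
If $S_{\omega,f}\subseteq Z$, then there is $\alpha\in Z^r$ such that $G_\alpha(\pi_\omega(y))=f(y)$ for all $y\in Y$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:decode}]
Choose $y_1,\dots,y_r\in Y$ independently and uniformly at random, and let $\alpha$ consist of the elements $(\pi_\omega(y_i),f(y_i))$.
By (C2), every element of $S_{\omega,f}$ is compatible with $\alpha$.

Call $(w,\sigma)\in Z$ a \emph{rival} if $w=\pi_\omega(y_0)$ and $\sigma\ne f(y_0)$ for some $y_0\in Y$.
It suffices to show that, with positive probability, no rival is compatible with $\alpha$.
Fix a rival and a corresponding point $y_0$, and consider
\[
Q(y):=\ip{f(y_0)-\sigma}{f(y)}=\kappa(w,\pi_\omega(y))-\ip{\sigma}{f(y)},
\]
where the equality follows from (C2).
By (C1), $Q$ agrees on $Y$ with a polynomial of total degree at most $kd$.
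Both $\sigma$ and $f(y_0)$ have squared norm $\kappa(w,w)$, so
\[
Q(y_0)=\|f(y_0)\|^2-\ip{\sigma}{f(y_0)}=\tfrac12\|f(y_0)-\sigma\|^2>0.
\]
The polynomial is therefore nonzero, and by the Schwartz--Zippel lemma it vanishes on at most a $kd/s=1/2$ fraction of $Y$.
The rival is compatible with $\alpha$ only if $Q(y_1)=\dots=Q(y_r)=0$, which has probability at most $2^{-r}$.
Since $|Z|\cdot2^{-r}<1$, a union bound over the rivals proves the claim.
\end{proof}

Charge every set $S_{\omega,f}\subseteq Z$ to a tuple $\alpha$ given by Claim~\ref{claim:decode}.
For each $\alpha$, define a truth assignment $x_\alpha$ by letting $x_\alpha(z)=G_\alpha(z)$ if this value is defined and belongs to $\{0,1\}^D$, and $x_\alpha(z)=0$ otherwise.

Suppose that $S_{\omega,f}$ is charged to $\alpha$.
Then $f=G_\alpha\circ\pi_\omega$ on $Y$, so $\alpha$ and $\omega$ determine $f$.
Moreover, by (C3), $x_\alpha$ satisfies every clause of $\omega$.
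As $x_\alpha$ satisfies at most $(1-\delta)M$ clauses, at most $(1-\delta)^qT$ sets are charged to $\alpha$.
The number of sets contained in $Z$ is thus at most
\[
|Z|^r(1-\delta)^q\,T\le2^{\ell^2(\ell^2+1)}e^{-\delta\ell^5}\,T<T,
\]
where the last inequality holds because $\ell$ is sufficiently large.
\end{proof}

\section{Binary Utilities}\label{sec:binary}

For binary utilities, the bound in Lemma~\ref{lem:red} involves the number of sets.
We can make this number much smaller by using more blocks.

\begin{theorem}\label{thm:binary}
Assume randomized ETH, and let $\varepsilon\in(0,1/2)$ be a constant.
Even for binary utilities, no polynomial-time algorithm can distinguish instances with $\opt\ge(1-\varepsilon)n$ from instances with $\opt\le2^{(\log n)^{1/2+\varepsilon}}$.
Consequently, under this hypothesis, \mefa{} with binary utilities has no polynomial-time $n/2^{(\log n)^{1/2+\varepsilon}}$-approximation algorithm.
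\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:main} with the same value of $n$, but take $d=\lfloor(1/2-\varepsilon/2)\log N\rfloor$ and use the binary instances of Lemma~\ref{lem:red}.
Recall that $\log n=N^{1-o(1)}$.
We now have $B\le N^{1/2+\varepsilon/2+o(1)}=o(\log n)$ and $4^d\log(N+1)\le N^{1-\varepsilon}\log(N+1)=o(\log n)$.
So Lemma~\ref{lem:red} applies, and the list again consists of $n^{o(1)}$ systems.
Furthermore, $t\le2^{O(\ell(\log\ell)^2)}\le2^{\ell^2}$.

With probability $1-o(1)$, a satisfiable formula yields an instance with $\opt\ge(1-\varepsilon)n$, whereas an unsatisfiable formula yields only instances with
\[
\opt<J+t\le2^B+2^{\ell^2}\le2^{(\log n)^{1/2+\varepsilon}}.
\]
A distinguishing algorithm would therefore decide 3SAT in time $2^{o(v)}$.
The last assertion follows by applying the first with $\varepsilon/2$.
\end{proof}

An agent is \emph{proportional} if her utility for her house is at least her average utility for the $n$ assigned houses.
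\citet{KMS21} observed that, with binary utilities, this happens exactly when she is envy-free.
We obtain the following strengthening, under randomized ETH, of their hardness result for the number of proportional agents.

\begin{corollary}
Under randomized ETH, the maximum number of proportional agents cannot be approximated in polynomial time to within a factor of $n/2^{(\log n)^{1/2+\varepsilon}}$ for any constant $\varepsilon\in(0,1/2)$, even for binary utilities.
\end{corollary}

\section{A Weaker Assumption}\label{sec:weak}

Finally, we return to general utilities.
If the exponent of the logarithm is allowed to be a large constant, the subexponential-time assumption used by Kamiyama et al.\ suffices.

\begin{theorem}\label{thm:weak}
If $\mathrm{NP}\nsubseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$, then there is a constant $C$ such that \mefa{} has no polynomial-time $n/(\log n)^C$-approximation algorithm, even for strict preferences.
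\end{theorem}

Here we reduce from {\scshape Label Cover}.
An instance is a bipartite graph with $M$ edges, an alphabet $\Sigma$, and a nonempty set of allowed pairs of labels for each edge.
A labeling of the vertices \emph{satisfies} an edge if its endpoints receive an allowed pair.

\begin{theorem}[\citealp{MR10}]\label{thm:mr}
There is a constant $c'\ge1$ such that a 3-CNF formula of size $v$ and an integer $2\le\lambda\le v$ can be mapped, in time $(v\,2^{\lambda^{c'}})^{O(1)}$, to a {\normalfont\scshape Label Cover} instance with $M\le v^{c'}$ and $\log|\Sigma|\le\lambda^{c'}$ that has the following properties.
If the formula is satisfiable, some labeling satisfies all edges.
Otherwise, every labeling satisfies at most $M/\lambda$ edges.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By the assumption and the NP-completeness of 3SAT, there is a constant $\delta_0\in(0,1)$ such that formulas of size $v$ cannot be decided in randomized time $O(2^{v^{\delta_0}})$.
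Fix a positive rational $\beta<\delta_0/(3c'+1)$, and let $g:=\lceil v^\beta\rceil$ and $n:=2^g$.
Apply Theorem~\ref{thm:mr} with $\lambda=g^3$.

For each vertex $w$ and label $\sigma$, create a \emph{bundle} of $\deg(w)$ new elements.
Let $E$ be the set of all elements, so $|E|=2M|\Sigma|$.
Define
\[
p:=\frac1{8M},\qquad L:=16gM,\qquad t:=L\lceil\log(|E|+1)\rceil.
\]
Each agent marks each element independently with probability $p$.
She also draws $2g$ edges independently and uniformly at random.
For every way of choosing an allowed pair for each of these edges, create a house that \emph{belongs} to her and carries the union of the bundles of the chosen labels.
Number all houses $h_1,\dots,h_m$, and let
\[
u_a(h_j)=\begin{cases}
2m+j&\text{if $a$ wants $h_j$;}\\
m+j&\text{if $a$ does not want $h_j$ and $h_j$ belongs to $a$;}\\
j&\text{otherwise.}
\end{cases}
\]
Preferences are strict, $n\le m\le n|\Sigma|^{4g}$, and the construction takes time $2^{O(g^{3c'+1})}$.

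Suppose first that some labeling satisfies all edges.
Give each agent the house that belongs to her and agrees with this labeling.
The bundles of the labeling contain $2M$ elements, and an agent who marks none of them is envy-free.
Each agent marks one of them with probability at most $1/4$, so $\opt\ge n/2$ with probability $1-o(1)$.

Now suppose that the formula is unsatisfiable.
Say that $Z\subseteq E$ \emph{covers} an edge if it contains both bundles of an allowed pair for that edge.
We show that if $|Z|\le L$, then $Z$ covers at most $M/2$ edges.
Let $\Lambda(w)$ be the set of labels of $w$ whose bundles lie in $Z$.
Summing over the edges gives
\[
\sum_{\{w,w'\}}\bigl(|\Lambda(w)|+|\Lambda(w')|\bigr)=\sum_w\deg(w)|\Lambda(w)|\le16gM,
\]
so at most $M/4$ edges contribute more than $64g$ each.
Label every vertex $w$ with a uniformly random member of $\Lambda(w)$, or arbitrarily if this set is empty.
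Every covered edge that contributes at most $64g$ is then satisfied with probability at least $(32g)^{-2}$.
Hence there are at most $(32g)^2M/\lambda\le M/4$ such edges, as required.

There are at most $(|E|+1)^L\le2^t$ sets $Z$ of size at most $L$.
The probability that one of them covers all edges drawn by some $t$ agents is therefore at most $2^tn^t2^{-2gt}=o(1)$.
By~\eqref{eq:dense}, the marks fail to be $(t,L)$-dense with probability at most $2^{gt}2^te^{-2gt}=o(1)$.
Assume that neither event occurs, and divide the envy-free agents of any assignment into three classes.
\begin{itemize}
\item Fewer than $L+t$ of them want their own house, by Lemma~\ref{lem:ladder}.
\item Fewer than $t$ of them hold a house that belongs to them and that they do not want.
Indeed, such agents want no assigned house.
If there were $t$ of them, the union of the sets carried by their houses would have size less than $L$ by density, and it would cover all of their edges.
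\item Any other envy-free agent holds a house $h_j$ for which her utility is $j$.
Since her utility for every $h_{j'}$ is at least $j'$, her house must be the assigned house of largest index.
There is at most one such agent.
\end{itemize}
Thus $\opt<3t$.

Since $t\le v^{O(1)}$ and $\log n\ge v^\beta$, there is a constant $C$ with $6t\le(\log n)^C$.
An $n/(\log n)^C$-approximation algorithm would return at least $3t$ envy-free agents in the satisfiable case, and would therefore distinguish the two cases.
The total running time would be $2^{O(g^{3c'+1})}=O(2^{v^{\delta_0}})$, a contradiction.
\end{proof}

\section{Concluding Remarks}

We have shown that, under randomized ETH, the best polynomial-time approximation ratio for the number of envy-free agents is $n/(\log n)^{1+o(1)}$.
The following questions are left open.
\begin{itemize}
\item Can the ratio $o(n/\log n)$ be achieved in polynomial time?
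Our proof leaves a factor of $P\le2^{O((\log\log\log n)^5)}$ between the two bounds.
\item Do binary utilities admit a better ratio than general utilities?
\item Does Theorem~\ref{thm:main} hold under deterministic ETH?
The reduction uses randomness only to choose the marks.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Behrend(1946)]{Beh46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proceedings of the National Academy of Sciences}, 32(12), 1946.

\bibitem[Berman and Schnitger(1992)]{BS92}
P.~Berman and G.~Schnitger.
On the complexity of approximating the independent set problem.
\emph{Information and Computation}, 96(1), 1992.

\bibitem[Dinur(2007)]{Dinur07}
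I.~Dinur.
The PCP theorem by gap amplification.
\emph{Journal of the ACM}, 54(3), 2007.

\bibitem[Feige(2004)]{Feige04}
U.~Feige.
Approximating maximum clique by removing subgraphs.
\emph{SIAM Journal on Discrete Mathematics}, 18(2), 2004.

\bibitem[Gan et~al.(2019)]{GSV19}
J.~Gan, W.~Suksompong, and A.~A. Voudouris.
Envy-freeness in house allocation problems.
\emph{Mathematical Social Sciences}, 101, 2019.

\bibitem[Guruswami et~al.(2024)]{GLRSW24}
V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun, and K.~Wu.
Parameterized inapproximability hypothesis under exponential time hypothesis.
In \emph{STOC}, 2024.

\bibitem[Halld\'orsson(2000)]{Hal00}
M.~M. Halld\'orsson.
Approximations of weighted independent set and hereditary subset problems.
\emph{Journal of Graph Algorithms and Applications}, 4(1), 2000.

\bibitem[Hosseini et~al.(2025)]{HRS25}
H.~Hosseini, S.~Roy, and A.~Sethia.
Fair societies: Algorithms for house allocations.
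arXiv:2511.07022, 2025.

\bibitem[Hylland and Zeckhauser(1979)]{HZ79}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
\emph{Journal of Political Economy}, 87(2), 1979.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[Kamiyama et~al.(2021)Kamiyama, Manurangsi, and Suksompong]{KMS21}
N.~Kamiyama, P.~Manurangsi, and W.~Suksompong.
On the complexity of fair house allocation.
\emph{Operations Research Letters}, 49(4), 2021. arXiv:2106.06925.

\bibitem[Lin(2018)]{Lin18}
B.~Lin.
The parameterized complexity of the $k$-biclique problem.
\emph{Journal of the ACM}, 65(5), 2018.

\bibitem[Madathil et~al.(2024)]{MMS24}
J.~Madathil, N.~Misra, and A.~Sethia.
The cost and complexity of minimizing envy in house allocation.
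arXiv:2406.09744, 2024.

\bibitem[Manurangsi(2026a)]{Man26a}
P.~Manurangsi.
Improved approximation algorithm for maximum balanced biclique.
arXiv:2604.27141, 2026.

\bibitem[Manurangsi(2026b)]{Man26b}
P.~Manurangsi.
On the computational complexity of (extended) threshold dimension and (semi-)ladder index.
arXiv:2607.28355, 2026.

\bibitem[Manurangsi et~al.(2021)]{MRS21}
P.~Manurangsi, A.~Rubinstein, and T.~Schramm.
The strongish planted clique hypothesis and its consequences.
In \emph{ITCS}, 2021.

\bibitem[Moshkovitz and Raz(2010)]{MR10}
D.~Moshkovitz and R.~Raz.
Two-query PCP with subconstant error.
\emph{Journal of the ACM}, 57(5), 2010.

\bibitem[Sudan et~al.(2001)]{STV01}
M.~Sudan, L.~Trevisan, and S.~Vadhan.
Pseudorandom generators without the XOR lemma.
\emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem[Williams(2005)]{Wil05}
R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
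\emph{Theoretical Computer Science}, 348(2--3), 2005.

\end{thebibliography}

\end{document}
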